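# A One-Inequality Proof of Co-location Optimality for the Linear Equations Mechanism on Uniform Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local d-privacy protects a user's record by making nearby inputs hard to distinguish. Gu, Li, Cao and Xiong proved that their linear equations mechanism is optimal for co-location queries on uniformly distributed data, provided that its defining system is invertible and has a non-negative solution. Their proof verifies the Karush–Kuhn–Tucker (KKT) conditions. A shorter route follows from the earlier theory of regular priors of ElSalamouny, Chatzikokolakis and Palamidessi.**

**In this paper, we prove the theorem at full strength by comparing the mechanism with a competitor entry by entry and summing one inequality. No multipliers, priors or intermediate utility bound are introduced, and invertibility is not needed. The gain over the regular-prior route is modest: it removes steps, but the same privacy constraints are combined with the same weights. We show that these constraints and weights are forced when the system is invertible, its solution is positive and the metric has strict triangle inequalities.**

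## I. Introduction

In the local model of privacy, each user randomizes her record before an untrusted server sees it. Local d-privacy [2] lets the required indistinguishability of two records depend on their distance. A basic question is how often a mechanism with this guarantee can report the true record, since this is its accuracy for co-location queries (range queries of size zero).

Gu et al. [1] construct a mechanism from one system of linear equations. Their main theorem [1, Theorem 1] says that, if the system is invertible and its solution is non-negative, this mechanism has the best accuracy on uniform data. They prove it by supplying multipliers for a Lagrangian and checking the KKT conditions. The theorem can also be deduced from [3], [4], by decomposing the prior, deriving a utility bound from the decomposition, and showing that the bound is attained.

Both routes compare two mechanisms through an auxiliary object. Our viewpoint is that they can be compared directly. If $\mathbf{P}$ is the matrix of the linear equations mechanism and $\mathbf{X}$ is that of any private competitor, then

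$$x_{kk}\,p_{kj}\leqslant x_{jk}\,p_{jj}\qquad(\forall j,k).$$

The left sides add up to the trace of $\mathbf{X}$, and the right sides add up to the trace of $\mathbf{P}$.

This paper makes two contributions.

(1) We give a self-contained proof of [1, Theorem 1] from this inequality. It covers every finite domain, distance metric and privacy budget for which the linear equations have a non-negative solution. The whole proof is in Section IV.

(2) We compare it with the existing proofs and identify a limit on further simplification. For non-degenerate instances, which include ordinary Local Differential Privacy (LDP), none of the privacy constraints used can be omitted and their weights are unique (Section V). The proof of the theorem does not depend on this part.

## II. Related Work

Linear programming is a standard tool for studying optimal private mechanisms. Ghosh et al. [5] used it for counting queries, Bordenabe et al. [6] for location privacy, and Aldà and Simon [7] for the exponential mechanism on graphs.

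The closest work is by ElSalamouny, Chatzikokolakis and Palamidessi, first for differential privacy [3] and then for general metrics [4]. Their *tight-constraints mechanism* is the mechanism later studied in [1]. They showed that, whenever it exists, it is optimal under the binary gain function for all *regular* priors, a class that then contains the uniform prior. Their result is thus more general than Theorem 1 below, and we claim no novelty for the statement or for dropping invertibility. Theirs is the simplest earlier proof we know, and it is our baseline in Section V.

The device of evaluating one double sum in two orders is also known. Leinster [8, Lemma 1.1.2] uses it to show that a weighting and a coweighting of a matrix have equal totals, and our summation is an inequality version of that calculation. In his terminology, the diagonal of $\mathbf{P}$ is a weighting, and its trace is the magnitude of the domain under the metric $\epsilon d$. None of these results is assumed in our proofs.

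## III. Problem Formulation

### A. System Model

Inputs and outputs are indexed by $\mathcal{I}=\{1,\dots,m\}$, over which all sums range. The distances $d_{ij}$ satisfy

$$d_{ii}=0,\qquad d_{ij}=d_{ji},\qquad d_{jk}\leqslant d_{ij}+d_{ik}.$$

A mechanism is a probability matrix $\mathbf{X}=[x_{jk}]\in[0,1]^{m\times m}$ whose rows each sum to 1. Here $x_{jk}$ is the probability of reporting $k$ on input $j$. The privacy budget $\epsilon>0$ is fixed.

### B. Privacy and Utility Definitions

**Definition 1** *(Local d-Privacy [1], [2]) A mechanism $\mathbf{X}$ is locally d-private if*

$$x_{ik}\leqslant e^{\epsilon d_{ij}}x_{jk}\qquad(\forall i,j,k\in\mathcal{I}).\tag{1}$$

**Utility of co-location query.** On a uniform input, the true record is reported with probability $\frac1m\operatorname{tr}\mathbf{X}=\frac1m\sum_k x_{kk}$. The design problem is therefore

$$\max\ \operatorname{tr}\mathbf{X}\quad\text{over all mechanisms }\mathbf{X}\text{ satisfying (1)}.\tag{2}$$

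This is problem (8) of [1] with their objective (12), written as a maximization.

## IV. The Mechanism and Its Optimality

We first recall the mechanism and check its feasibility, by the same short argument as in [1]. We then prove optimality.

### A. Linear Equations Mechanism

Let $\mathbf{E}=[e^{-\epsilon d_{jk}}]_{m\times m}$, and let $\mathbf{p}=[p_{11},\dots,p_{mm}]^{\mathrm T}$ solve

$$\mathbf{E}\mathbf{p}=\mathbf{1},\tag{3}$$

where $\mathbf{1}$ is the all-ones vector. The matrix $\mathbf{P}$ is defined by

$$p_{jk}=e^{-\epsilon d_{jk}}p_{kk}\qquad(\forall j,k\in\mathcal{I}).\tag{4}$$

Thus (3) says exactly that each row of $\mathbf{P}$ sums to 1.

**Proposition 1** *If $\mathbf{p}$ is a non-negative solution of (3), then $\mathbf{P}$ is a locally d-private mechanism.*

*Proof:* The entries of $\mathbf{P}$ are non-negative and its rows sum to 1. The triangle inequality gives

$$p_{ik}=e^{-\epsilon d_{ik}}p_{kk}\leqslant e^{\epsilon(d_{ij}-d_{jk})}p_{kk}=e^{\epsilon d_{ij}}p_{jk}.\qquad\blacksquare$$

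### B. Optimality for Co-location Query

**Theorem 1** *If $\mathbf{p}$ is a non-negative solution of (3), then $\mathbf{P}$ is optimal for (2). In particular, this holds when $\mathbf{E}$ is invertible and $\mathbf{p}=\mathbf{E}^{-1}\mathbf{1}$ is non-negative, which is [1, Theorem 1].*

*Proof:* By Proposition 1, $\mathbf{P}$ is feasible. Let $\mathbf{X}$ be any feasible mechanism. For all $j,k$, (1) and (4) give

$$x_{kk}\leqslant e^{\epsilon d_{kj}}x_{jk},\qquad p_{kj}=e^{-\epsilon d_{kj}}p_{jj}\geqslant 0.$$

Multiplying, we get $x_{kk}\,p_{kj}\leqslant x_{jk}\,p_{jj}$. Since the rows of $\mathbf{P}$ and $\mathbf{X}$ sum to 1,

$$\sum_k x_{kk}=\sum_{j,k}x_{kk}\,p_{kj}\;\leqslant\;\sum_{j,k}x_{jk}\,p_{jj}=\sum_j p_{jj}.\tag{5}$$

Hence $\mathbf{P}$ is optimal. ∎

## V. Comparison and Analysis

### A. Relationship to the Existing Proofs

All three proofs need the feasibility of $\mathbf{P}$, so we compare only the optimality arguments.

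**The KKT proof [1].** This proof forms a Lagrangian and chooses two families of multipliers. It computes the derivatives in the diagonal and off-diagonal variables separately, checks the signs of the multipliers and complementary slackness, and invokes the sufficiency of the KKT conditions for convex programs. Line (5) replaces all of these steps.

**The regular-prior proof [3], [4].** The following outline is our condensed reconstruction from memory, and the original presentation may differ. A prior $\boldsymbol{\pi}$ is called regular if $\boldsymbol{\pi}^{\mathrm T}=\boldsymbol{\mu}^{\mathrm T}\mathbf{E}$ for some non-negative vector $\boldsymbol{\mu}$. Theorem 1 is then reached in three steps.

(i) For a regular prior, every private $\mathbf{X}$ obeys the utility bound

$$\sum_k\pi_kx_{kk}=\sum_{j,k}\mu_je^{-\epsilon d_{jk}}x_{kk}\leqslant\sum_{j,k}\mu_jx_{jk}=\sum_j\mu_j .$$

(ii) The matrix $\mathbf{P}$ attains this bound, by (4).

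(iii) The uniform prior is regular, with $\boldsymbol{\mu}=\mathbf{p}/m$, by transposing (3).

Our proof needs neither the notion of regularity nor the vector $\boldsymbol{\mu}$. Step (ii) disappears because the right end of (5) is already the objective value of $\mathbf{P}$. Step (iii) disappears because both equalities in (5) are the same elementary fact, that a row of a mechanism sums to 1.

This is the full extent of the improvement. If (i)–(iii) are merged and $\boldsymbol{\mu}$ is eliminated, one arrives at the double sum (5). Our proof is therefore a more direct form of the same weak-duality calculation, and does not rest on a different principle. It also does not treat the non-uniform priors covered by [3], [4].

### B. Necessity of the Constraints and Weights

One might hope to shorten the proof further by using fewer constraints, or by combining them differently. In general, neither is possible. For $i\neq j$, write constraint (1) as

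$$s_{ijk}(\mathbf{X})\triangleq x_{jk}-e^{-\epsilon d_{ij}}x_{ik}\geqslant0.$$

Subtracting the two sides of (5) shows that every real matrix $\mathbf{X}$ with unit row sums satisfies

$$\operatorname{tr}\mathbf{P}-\operatorname{tr}\mathbf{X}=\sum_{j\neq k}p_{jj}\,s_{kjk}(\mathbf{X}).\tag{6}$$

So the proof uses $m(m-1)$ non-trivial privacy constraints on $\mathbf{X}$, once each.

**Proposition 2** *Suppose that $m\geqslant2$, that $\mathbf{E}$ is invertible, and that $\mathbf{p}=\mathbf{E}^{-1}\mathbf{1}$ has positive entries. Suppose also that $d_{ij}>0$ for $i\ne j$, and that $d_{jk}<d_{ij}+d_{ik}$ for pairwise distinct $i,j,k$.*

*(a) If any one constraint $s_{kjk}\geqslant0$ with $j\neq k$ is removed from (2), then $\mathbf{P}$ is no longer optimal.*

*(b) On matrices with unit row sums, (6) is the only expression of $\operatorname{tr}\mathbf{P}-\operatorname{tr}\mathbf{X}$ as a linear combination, with non-negative constant coefficients, of the slacks $s_{ijk}(\mathbf{X})$, $x_{jk}$ and $1-x_{jk}$.*

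The proof, given in Appendix A, is the standard perturbation argument at a non-degenerate vertex of a linear program. The hypotheses hold for LDP, where $d_{ij}=1$ for $i\neq j$, for every $m\geqslant2$ and $\epsilon>0$. Indeed, $\mathbf{E}=(1-e^{-\epsilon})\mathbf{I}+e^{-\epsilon}\mathbf{1}\mathbf{1}^{\mathrm T}$ is then positive definite, and $p_{kk}=1/(1+(m-1)e^{-\epsilon})>0$.

## VI. Conclusion and Future Work

When the linear equations have a non-negative solution, the optimality of the resulting mechanism for co-location queries on uniform data follows by summing $x_{kk}p_{kj}\leqslant x_{jk}p_{jj}$. Under the hypotheses of Proposition 2, every privacy constraint in this sum is necessary and its weight is determined. A natural next question is whether an equally direct comparison identifies an optimal mechanism when no non-negative solution exists.

## Appendix A: Proof of Proposition 2

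*Proof:* By (4), for $i\neq j$,

$$s_{ijk}(\mathbf{P})=\left(e^{-\epsilon d_{jk}}-e^{-\epsilon(d_{ij}+d_{ik})}\right)p_{kk}.$$

This is zero for $k=i$. It is positive for $k=j$ because $d_{ij}>0$, and for every other $k$ by the strict triangle inequality. Also $0<p_{jk}<1$, since each row has at least two entries, all positive, with sum 1. Hence the only slacks that vanish at $\mathbf{P}$ are the $s_{kjk}$.

Fix $a\neq b$ in $\mathcal{I}$, and let $\mathbf{u}$ be the $a$-th column of $\mathbf{E}^{-1}$. With $\delta$ denoting the Kronecker delta, define $\mathbf{X}(t)$ by

$$x_{jk}(t)=e^{-\epsilon d_{jk}}(p_{kk}+tu_k)-t\,\delta_{ja}\delta_{kb}.$$

Row $j$ sums to $1+t\delta_{ja}-t\delta_{ja}=1$, and the diagonal entries are $p_{kk}+tu_k$. Therefore

$$s_{kjk}(\mathbf{X}(t))=-t\,\delta_{ja}\delta_{kb}\qquad(j\neq k).\tag{7}$$

Since $\mathbf{E}$ is symmetric, we also have

$$\operatorname{tr}\mathbf{X}(t)-\operatorname{tr}\mathbf{P}=t\,\mathbf{1}^{\mathrm T}\mathbf{u}=t\,\mathbf{p}^{\mathrm T}\mathbf{E}\mathbf{u}=t\,p_{aa}.\tag{8}$$

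(a) For small $t>0$, every slack that is positive at $\mathbf{P}=\mathbf{X}(0)$ stays positive. By (7), $\mathbf{X}(t)$ then satisfies all constraints except $s_{bab}\geqslant0$. By (8), its trace exceeds that of $\mathbf{P}$.

(b) Take any such expression. Evaluating it at $\mathbf{P}$ shows that every slack other than the $s_{kjk}$ has coefficient zero. Let $w$ be the coefficient of $s_{bab}$. Evaluating at $\mathbf{X}(1)$ and using (7) and (8) gives $-p_{aa}=-w$. Since $a\neq b$ were arbitrary, the expression is (6). ∎
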